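# AN AREA CONDITION AND SHARP APPROXIMATION FACTORS FOR COLLOCATED CONTROL OF SYMMETRIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider control problems governed by a variational inequality with a symmetric coercive operator. The controls are unconstrained, and the state is observed through the adjoint of the control operator. We replace the proto-derivative in the first order optimality system by a secant. The new system is always solvable. For the quadratic tracking cost, it yields a one-parameter family of controls whose infimal cost is at most $1/\arctan(3/4)=1.5539\ldots$ times the global infimum, for all data. Every smaller factor is NP-hard to achieve for finite-dimensional obstacle problems with general positive definite symmetric matrices. We also find the sharp factor for smooth strongly convex costs of given condition number. Finally, an inequality between plane areas decides, up to an arbitrarily small dilation, which joint bounds on tracking error and control norm can be guaranteed by solving a bounded number of variational inequalities.

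*Mathematics Subject Classification:* 49J40, 49K21, 90C33, 68Q17

*Key words:* variational inequality, subgradient operator, symmetry, sufficient condition, global optimality, approximation threshold

Control problems governed by variational inequalities are not convex, and their optimality systems may have solutions that are far from optimal. Ndoutoume [17] proved that such a system is sufficient under two hypotheses: a symmetry condition on the proto-derivative of the governing subgradient operator, and a weak form of pseudo-convexity. For the obstacle problem, other criteria of global optimality are due to Mignot [14], to Ahmad Ali, Deckelnick and Hinze [1], and to Christof and Wachsmuth [10]. Each of them restricts the data or the multipliers, and gives no information when its hypothesis fails.

We ask how much sufficiency follows from symmetry alone. The question is answered here for symmetric coercive problems with unconstrained controls and collocated observation (see 3.1). Section 1 puts symmetry in an integrated form that needs no differentiability. Section 2 introduces an area condition, which takes the place of pseudo-convexity and does not involve the state system. In Section 3 we prove that a secant optimality system is sufficient up to the factor

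$$\varrho(\kappa):=\frac{\kappa}{2\arctan\dfrac{\kappa}{\kappa+2}},\qquad \varrho(1)=\frac1{\arctan(3/4)},$$

for nonnegative smooth strongly convex costs of condition number $\kappa$. We then show that the area condition separates the attainable guarantees from the NP-hard ones. Monotonicity alone gives the factor 2 for the tracking cost. To our knowledge, no smaller factor valid for all data was known.

Throughout, $X$ is a real Hilbert space, $\Phi:X\to]-\infty,+\infty]$ is a lower semicontinuous proper convex function, and

$$G(z,u)=G_\Phi(z,u):=\Phi(z)+\Phi^*(u)-\langle z,u\rangle .$$

The function $G$ is nonnegative and vanishes exactly on $\operatorname{graph}\partial\Phi$.

## 1. Integrated symmetry for subgradient operators

Let $\Gamma:X\rightrightarrows X$ be maximal monotone. By Minty's theorem [15], for $\lambda>0$ and $w\in X$ there is exactly one pair $(z,u)\in\operatorname{graph}\Gamma$ with $u+\lambda z=w$. Computing this pair will be called a *solve*. A *procedure* is a deterministic rule that selects the data $(\lambda,w)$ of each solve from the answers to the earlier ones, with no other access to $\Gamma$.

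**Example 1.1.** Let $(z_0,-z_0)$ be the answer for $\lambda=1$, $w=0$. For $(z,u)\in\operatorname{graph}\Gamma$, monotonicity gives

$$\|z_0\|^2\le\langle z,u\rangle+\langle z_0,z-u\rangle\le\langle z,u\rangle+\tfrac12\|z_0\|^2+\tfrac12\|z-u\|^2,$$

that is,

$$\|z_0\|^2\le\|z\|^2+\|u\|^2. \tag{1.1}$$

Thus one solve minimizes $\|z\|^2+\|u\|^2$ over the graph within the factor 2.

Without symmetry, no finite number of solves does better. The argument is of the type used by Nemirovski and Yudin [18]. Let $e$ be a unit vector of $X=\ell^2$, and run a procedure on $\Gamma_0(z)=z-2e$. All its answers cost at least 2. Choose a unit vector $v$ orthogonal to $e$ and to all the vectors $w$ used. The monotone operator $\Gamma_v(z)=z+2(\langle z,v\rangle-1)e$ gives the same answers. However, its graph contains $\big(\frac{v+e}2,\frac{v-e}2\big)$, which costs 1.

For a monotone mapping of class $C^1$, the symmetry condition of [17] holds everywhere exactly when the mapping is the gradient of a convex function. We keep only this integrated form, $\Gamma=\partial\Phi$. Given any $(z,u)\in X\times X$, write

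$$(z_\lambda,u_\lambda)=(z+d_\lambda,\;u-\lambda d_\lambda)\in\operatorname{graph}\partial\Phi \tag{1.2}$$

for the answer to the solve with data $(\lambda,u+\lambda z)$.

**Lemma 1.1.** *The function $\lambda\mapsto\|d_\lambda\|$ is nonincreasing. For $0<\mu<\nu$ and $h,k\in X$,*

$$\frac12\int_\mu^\nu\|d_\lambda\|^2d\lambda\le G(z+h,u+k)+\langle h,k\rangle+\nu\langle d_\nu,h\rangle-\langle d_\mu,k\rangle. \tag{1.3}$$

*In particular, the left-hand side is at most $G(z,u)$.*

Proof. Set $\tilde\Phi(d)=\Phi(z+d)-\langle u,d\rangle$ and $e(\lambda)=\min_d\{\tilde\Phi(d)+\frac\lambda2\|d\|^2\}$. The minimum is attained at $d_\lambda$. Hence $e$ is concave and has the supergradient $\frac12\|d_\lambda\|^2$ at $\lambda$. This proves the first assertion, and shows that the left-hand side of (1.3) equals $e(\nu)-e(\mu)$. Since $-\nu d_\nu\in\partial\tilde\Phi(d_\nu)$,

$$\tilde\Phi(h)\ge\tilde\Phi(d_\nu)-\nu\langle d_\nu,h-d_\nu\rangle\ge e(\nu)-\nu\langle d_\nu,h\rangle .$$

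Moreover,

$$\tilde\Phi^*(k)\ge\langle d_\mu,k\rangle-\tilde\Phi(d_\mu)\ge\langle d_\mu,k\rangle-e(\mu).$$

Add these inequalities and use $\tilde\Phi(h)+\tilde\Phi^*(k)=G(z+h,u+k)+\langle h,k\rangle$. □

The formula for the derivative of $e$ is classical (cf. [2], Section 3.1). Carlier [9] bounded $G$ from below by a single proximal residual, and Bauschke, Singh and Wang [4] bounded it by a series of residuals. We shall also need a standard variant of the Brøndsted–Rockafellar lemma [8].

**Lemma 1.2.** *Let $\Psi_1,\Psi_2$ be finite convex functions on $\mathbb R^N$ with $|\Psi_1-\Psi_2|\le\varepsilon<1/4$ on the closed unit ball centred at $u$. Let $z\in\partial\Psi_1(u)$. Then there are $\tilde u$ and $\tilde z\in\partial\Psi_2(\tilde u)$ with $\|\tilde u-u\|=\|\tilde z-z\|\le2\sqrt\varepsilon$.*

Proof. Let $\tilde u$ minimize $\Psi_2-\langle z,\cdot\rangle+\frac12\|\cdot-u\|^2$ over the ball. Then

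$$\tfrac12\|\tilde u-u\|^2\le\Psi_2(u)-\Psi_2(\tilde u)+\langle z,\tilde u-u\rangle\le2\varepsilon .$$

So $\tilde u$ is an interior point, and $\tilde z=z-(\tilde u-u)$ belongs to $\partial\Psi_2(\tilde u)$. □

## 2. Area condition for tolerance regions

**Definition 2.1.** *A tolerance region is a nonempty compact set $D\subset\mathbb R_+^2$ that contains $[0,a]\times[0,b]$ whenever it contains $(a,b)$. For $a,b\ge0$, let $S_D(a,b)$ be the area of $D\cap([a,\infty[\times[b,\infty[)$. We say that $D$ satisfies the area condition if*

$$S_D(a,b)\ge\sqrt{(1-a^2)(1-b^2)}\quad\text{for all } a,b\in[0,1]. \tag{2.1}$$

Let $\psi$ be a *monotone norm*, that is, a norm on $\mathbb R^2$ that is nondecreasing in each variable on $\mathbb R_+^2$. Denote by $\varrho_\psi$ the infimum of the numbers $\rho>0$ for which all the regions

$$D(\rho;r,r')=\{(a,b)\in\mathbb R^2_+:\psi(ra,r'b)\le\rho\,\psi(r,r')\},\qquad r,r'>0,$$

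satisfy (2.1). In terms of $\Delta=\{(a,b)\in\mathbb R_+^2:\psi(a,b)\le\rho\,\psi(r,r')\}$, the requirement reads

$$S_\Delta(a,b)\ge st\quad\text{whenever } a,b,s,t\ge0,\quad a^2+s^2=r^2,\quad b^2+t^2=r'^2. \tag{2.2}$$

**Example 2.1.** For $\ell\ge1$, the infimum of $(\ell-a)/\sqrt{1-a^2}$ over $[0,1[$ is $\sqrt{\ell^2-1}$. Hence $[0,\ell]\times[0,\ell']$ satisfies (2.1) if and only if $\ell^{-2}+\ell'^{-2}\le1$. It follows that $\varrho_\psi\le\sqrt2$ for every $\psi$, with equality for the maximum norm.

**Example 2.2.** Let $\psi(a,b)=|a|+|b|$. Then $S_\Delta(a,b)=\frac12\big[(\rho(r+r')-a-b)^+\big]^2$. In the situation of (2.2),

$$a+b+\sqrt{2st}\le\Big(a+\frac s{\sqrt2}\Big)+\Big(b+\frac t{\sqrt2}\Big)\le\sqrt{3/2}\,(r+r'),$$

with equality for $a=b=\sqrt2\,s=\sqrt2\,t$. Therefore $\varrho_\psi=\sqrt{3/2}$.

**Example 2.3.** Let $\Delta_R$ be the quarter disc of radius $R$, and let $\kappa\ge1$. Then

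$$\frac\kappa2(a^2+b^2)+S_{\Delta_R}(a,b)\ge R^2\arctan\frac\kappa{\kappa+2}\quad\text{for all }a,b\ge0. \tag{2.3}$$

Equality holds at $a=b=R\sin\vartheta$, where $\vartheta=\arctan\frac1{\kappa+1}$.

To see this, take $R=1$. Outside the disc, the left-hand side is at least $\kappa/2$, which exceeds the right-hand side. Inside the disc, it equals

$$\frac\kappa2(a^2+b^2)+ab+\frac\pi4-I(a)-I(b),\qquad I(a)=\int_0^a\sqrt{1-x^2}\,dx .$$

This function is convex, and its gradient vanishes at $a=b=\sin\vartheta$. Since $2I(\sin\vartheta)=\vartheta+\sin\vartheta\cos\vartheta$, its value there is $\frac\pi4-\vartheta=\arctan\frac\kappa{\kappa+2}$.

Now take $\kappa=1$, and note that $2\arctan\frac13=\arctan\frac34$. With $R^2=\varrho(1)(r^2+r'^2)$, inequality (2.3) gives $S_{\Delta_R}(a,b)\ge\frac12(s^2+t^2)\ge st$ in the situation of (2.2). Equality holds for $r=r'$ and $a=b=R\sin\vartheta$. Thus $\varrho_\psi^2=\varrho(1)$ for the Euclidean norm.

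The next two lemmas connect areas with the gap $G$. For an integer $n\ge2$, put $\Lambda_n=\{j/n:1\le j\le n^2\}$.

**Lemma 2.1.** *Let $D\subset[0,R]^2$ be a tolerance region, let $a,b\ge0$, and let $d_\lambda$ be as in (1.2). If $(a+\|d_\lambda\|,\,b+\lambda\|d_\lambda\|)\notin D$ for all $\lambda\in\Lambda_n$, then*

$$\int_{1/n}^n\|d_\lambda\|^2d\lambda\ge2S_D(a,b)-\frac{3R^2}n .$$

Proof. Let $r(\lambda)$ be the largest $r\ge0$ with $(a+r,b+\lambda r)\in D$, or $0$ if there is none. This function is nonincreasing and is bounded by $R\min(1,1/\lambda)$. The map $(r,\lambda)\mapsto(a+r,b+\lambda r)$ has Jacobian $r$, so $2S_D(a,b)=\int_0^\infty r(\lambda)^2d\lambda$.

By hypothesis, $\|d_\lambda\|\ge r(\lambda)$ on $\Lambda_n$. As both functions are nonincreasing,

$$\int_{1/n}^n\|d_\lambda\|^2d\lambda\ge\frac1n\sum_{j=2}^{n^2}r(j/n)^2\ge\int_{2/n}^nr(\lambda)^2d\lambda .$$

The integrals of $r^2$ over $]0,2/n[$ and $]n,\infty[$ are at most $2R^2/n$ and $R^2/n$ respectively. □

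**Lemma 2.2.** *Let $D$ be a tolerance region, $a,b\ge0$ and $g>S_D(a,b)$. There is a convex piecewise affine function $\varphi$, with domain $[0,\ell]\ni a$ and with rational breakpoints and values at them, such that*

(i) *$G_\varphi(a,-b)<g$;*

(ii) *the set $\{(|\xi|,|\omega|):\omega\in\partial\varphi(\xi)\}$ is at positive distance from $D$.*

Proof. Let $\hat D=D\cup([0,a]\times[0,b])$. Let $D_n$ be the union of the rectangles $[0,\frac{i+1}n]\times[0,\frac{j+1}n]$ over the integers $i,j$ with $(\frac in,\frac jn)\in\hat D$. The interior of $D_n$ relative to $\mathbb R_+^2$ contains $\hat D$, and $D_n$ lies within $\sqrt2/n$ of the compact set $\hat D$. We may therefore fix $n$ so that $S_{D_n}(a,b)<g$.

Let $\chi(\xi)$, for $0\le\xi\le\ell$, be the height of $D_n$ above $\xi$. Put $\varphi(\xi)=-\int_0^\xi\chi$ on $[0,\ell]$ and $\varphi=+\infty$ elsewhere. The step function $\chi$ is nonincreasing, and $\chi\ge b$ on $[0,a]$. Hence $\varphi$ is convex and

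$$G_\varphi(a,-b)=\sup_{0\le\xi\le\ell}\int_a^\xi(\chi-b)=S_{D_n}(a,b)<g .$$

If $\omega\in\partial\varphi(\xi)$, then $\xi=\ell$ or $|\omega|\ge\chi(\xi+)$. In both cases $(\xi,|\omega|)$ lies outside the relative interior of $D_n$. This proves (ii). □

## 3. Global control of symmetric variational inequalities

### 3.1. Setting and background

Let $V$ and $U$ be real Hilbert spaces. Let $A:V\to V'$ be linear, bounded, symmetric and coercive. Let $F:V\to]-\infty,+\infty]$ be lower semicontinuous, proper and convex. Let $B:U\to V'$ be linear and bounded, and let $f\in V'$, $z_d\in U$. We study the problem

$$\text{(P)}\qquad\text{minimize } J(z,u)$$

over all $u\in U$, where

$$Ay+\partial F(y)\ni Bu+f,\qquad z=B^*y-z_d. \tag{3.1}$$

Thus the state is observed where the control acts, and $z$ is the tracking error. Pairs $(z,u)$ arising from (3.1) are called *admissible*.

The state minimizes $\mathcal E_u(y)=\frac12\langle Ay,y\rangle+F(y)-\langle Bu+f,y\rangle$ and depends continuously on $u$. The convex function

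$$\Psi(u)=-\min_y\mathcal E_u(y)-\langle z_d,u\rangle$$

has the subgradient $z$ at $u$. As $z$ is continuous in $u$, it is the gradient. Consequently, *the admissible pairs form the graph of $\partial\Phi$, where $\Phi=\Psi^*$ and $X=U$.* A solve amounts to one variational inequality with operator $A+\lambda BB^*$. Multiplying $z$ and $u$ by two positive constants gives a system of the same kind.

By a *discrete obstacle problem* we mean the case $V=U=\mathbb R^N$, $B=I$, $z_d=0$, with $F$ the indicator of $\mathbb R^N_+$ and with rational $A$ and $f$:

$$z\ge0,\qquad Az-f-u\ge0,\qquad\langle z,Az-f-u\rangle=0 .$$

Here a solve with rational data is a strictly convex quadratic program, which can be solved exactly in polynomial time [12].

The lower bounds rest on two known results.

**Label cover** (Arora et al. [3] and Raz [19]; see Feige [11] for regularity). *For each $\varepsilon>0$ there is a finite set $\Sigma$ with the following property. Consider a biregular bipartite graph with a map $\pi_{ij}:\Sigma\to\Sigma$ on each edge $(i,j)$. A labelling $(l_i)$ of the vertices satisfies the edge $(i,j)$ if $\pi_{ij}(l_i)=l_j$. It is NP-hard to distinguish the case where some labelling satisfies all edges from the case where every labelling satisfies at most a fraction $\varepsilon^2$ of them.*

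**Hoffman's bound** (cf. Schrijver [20], Section 10.4). *Let $P=\{y\ge0:Ey=h\}$ be nonempty, with $E$ rational. Then $\operatorname{dist}(y,P)\le H\|Ey-h\|$ for all $y\ge0$, where $\log_2H$ can be taken to be a fixed polynomial in the encoding length of $E$.*

### 3.2. Main theorems

Let $J$ be differentiable, and put $\eta=\nabla_zJ(z,u)$, $p=\nabla_uJ(z,u)$. For $B=I$, the optimality system of [17] says that $(p,-\eta)$ is tangent at $(z,u)$ to the set of admissible pairs. We require instead that it be a secant of this set:

$$(z,\,u-\eta)\quad\text{and}\quad(z-p,\,u)\quad\text{are admissible.} \tag{3.2}$$

The pair $(z,u)$ itself need not be admissible. Put $L=J+G$. Penalization by gap functions is a familiar device (cf. Marcotte and Zhu [13]). Here the weight of the gap stays fixed, at a value for which $L$ is convex.

**Theorem 3.1.** *In the setting of 3.1, let $J:U\times U\to[0,\infty[$ have a $\kappa$-Lipschitz gradient, $\kappa\ge1$, and let $J-\frac12\|\cdot\|^2$ be convex.*

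(i) *System (3.2) has a solution, and its solutions are exactly the minimizers of $L$.*

(ii) *If $(z,u)$ solves (3.2), then the admissible pairs (1.2) satisfy*

$$L(z,u)\le\inf\mathrm{(P)}\le\inf_{\lambda>0}J(z_\lambda,u_\lambda)\le\varrho(\kappa)\,L(z,u).$$

(iii) *For each $n\ge6$, a procedure with $n^2+2n$ solves finds an admissible pair of cost at most $\frac{n+\kappa+1}{n-5}\,\varrho(\kappa)\inf\mathrm{(P)}$.*

Proof. (i) We have $L(z,u)=[J(z,u)-\langle z,u\rangle]+\Phi(z)+\Phi^*(u)$. The bracket is convex, being the sum of $J-\frac12\|\cdot\|^2$ and $\frac12\|z-u\|^2$. So $L$ is lower semicontinuous, proper and convex. It is coercive because $L\ge J$, and hence it has a minimizer. The minimizers are characterized by $u-\eta\in\partial\Phi(z)$ and $z-p\in\partial\Phi^*(u)$, which is (3.2).

(ii) The first two inequalities hold because $L=J$ on admissible pairs. The third follows, as $n\to\infty$, from the estimate

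$$\Big(1-\frac5n\Big)\min_{\lambda\in\Lambda_n}J(z_\lambda,u_\lambda)\le\varrho(\kappa)L(z,u)\qquad(n\ge6), \tag{3.3}$$

which we prove for every $(z,u)\in U\times U$.

Put $a=\|\eta\|/\kappa$, $b=\|p\|/\kappa$ and $c=J(z,u)-\frac\kappa2(a^2+b^2)$. We use

$$J(z+h,u+k)\le J(z,u)+\langle\eta,h\rangle+\langle p,k\rangle+\tfrac\kappa2(\|h\|^2+\|k\|^2).$$

The choice $(h,k)=-(\eta,p)/\kappa$ shows that $c\ge0$. The choice $(h,k)=(d_\lambda,-\lambda d_\lambda)$ gives

$$J(z_\lambda,u_\lambda)\le c+\tfrac\kappa2\big[(a+\|d_\lambda\|)^2+(b+\lambda\|d_\lambda\|)^2\big]. \tag{3.4}$$

If the minimum in (3.3) is at most $c$, we are done, since $c\le L(z,u)$ and $\varrho(\kappa)\ge1$.

Otherwise, let $m$ lie strictly between $c$ and that minimum, and put $R^2=2(m-c)/\kappa$. By (3.4), Lemma 2.1 applies to $\Delta_R$. Together with Lemma 1.1, it gives $G(z,u)\ge S_{\Delta_R}(a,b)-3R^2/(2n)$. Using (2.3) and $\arctan\frac\kappa{\kappa+2}>\frac3{10}$, we obtain

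$$L(z,u)\ge c+R^2\Big(\arctan\frac\kappa{\kappa+2}-\frac3{2n}\Big)\ge c+\Big(1-\frac5n\Big)\frac{m-c}{\varrho(\kappa)}\ge\Big(1-\frac5n\Big)\frac m{\varrho(\kappa)} .$$

Letting $m$ increase to the minimum proves (3.3).

(iii) Apply the proximal gradient method to $L$, with step $1/(\kappa+1)$, starting at the unconstrained minimizer $x_0$ of $J$. Each step takes two solves, one for $\Phi$ and one for $\Phi^*$. Let $\bar x$ minimize $L$. The standard estimate ([5], Theorem 3.1, whose proof holds in Hilbert space) is

$$L(x_n)-L(\bar x)\le\frac{(\kappa+1)\|x_0-\bar x\|^2}{2n}.$$

By strong convexity, $\frac12\|x_0-\bar x\|^2\le J(\bar x)\le L(\bar x)$. Hence $L(x_n)\le(1+\frac{\kappa+1}n)\inf\mathrm{(P)}$. Now apply (3.3) at $x_n$. □

We turn to a more general question. Suppose that some control meets given bounds on the error and on its own norm. After scaling, this means that

$$\text{some admissible pair }(z^*,u^*)\text{ satisfies }\|z^*\|\le1,\ \|u^*\|\le1. \tag{3.5}$$

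For which tolerance regions $D$ can we then find an admissible pair with $(\|z\|,\|u\|)\in D$?

**Theorem 3.2** (Sufficiency of the area condition). *Let $R\ge1$, and let $\varepsilon\in]0,1]$ be rational. There is a procedure, with a number of solves bounded by a polynomial in $R/\varepsilon$, that has the following property. For every system (3.1) satisfying (3.5), and every tolerance region $D\subset[0,R]^2$ satisfying (2.1), one of its answers has $(\|z\|,\|u\|)\in(1+\varepsilon)D$. For fixed $R$ and $\varepsilon$, it runs in polynomial time on discrete obstacle problems.*

Proof. The procedure is a relaxation method in the manner of Motzkin and Schoenberg [16], with cuts supplied by Lemma 1.1. Let $n$ be the least integer with $n\ge201/\varepsilon^3$ and $n\ge12R^2/\varepsilon$. Start at $(z,u)=(0,0)$, and repeat the following round $\lfloor256n^2/\varepsilon^2\rfloor+1$ times.

(a) Compute $(z_\lambda,u_\lambda)$ for all $\lambda\in\Lambda_n$.

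(b) Take the least $\gamma\in\Lambda_n$ that minimizes $\theta(\gamma)=\gamma(1-\|z\|^2)+\gamma^{-1}(1-\|u\|^2)$ over $\Lambda_n$.

(c) Put $g=(\gamma z-nd_n,\ \gamma^{-1}u+d_{1/n})$, and replace $(z,u)$ by $(z,u)-\dfrac{\varepsilon}{128n^2}\,g$.

Apart from the solves, only rational operations occur. This proves the last assertion of the theorem.

Put $\sigma=1+\varepsilon$, and suppose that no answer has its pair of norms in $\sigma D$. Write $h=z^*-z$ and $k=u^*-u$. Initially $\|h\|^2+\|k\|^2\le2$. We show that, while this bound holds, each round decreases $\|h\|^2+\|k\|^2$ by at least $\varepsilon^2/(128n^2)$. This contradicts the number of rounds.

Let $a=\|z\|\le3$, $b=\|u\|\le3$ and $S=S_{\sigma D}(a,b)$. We have $\|z_\lambda\|\le a+\|d_\lambda\|$ and $\|u_\lambda\|\le b+\lambda\|d_\lambda\|$. Hence Lemma 2.1 applies to $\sigma D\subset[0,2R]^2$, and

$$\int_{1/n}^n\|d_\lambda\|^2d\lambda\ge2S-\varepsilon. \tag{3.6}$$

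Next we find $\gamma_0\in[\varepsilon/5,5/\varepsilon]$ with $\theta(\gamma_0)\le2S-4\varepsilon$. If $a^2>\sigma$, take $\gamma_0=5/\varepsilon$. If $b^2>\sigma$, take $\gamma_0=\varepsilon/5$. In either case $\theta(\gamma_0)\le-5+\varepsilon/5\le-4\varepsilon$. In the remaining case, $\sigma^2-a^2$ and $\sigma^2-b^2$ lie in $[\varepsilon,4]$, and we take $\gamma_0^2=(\sigma^2-b^2)/(\sigma^2-a^2)$. Then (2.1), applied at $(a/\sigma,b/\sigma)$, gives

$$\theta(\gamma_0)=2\sqrt{(\sigma^2-a^2)(\sigma^2-b^2)}-(\sigma^2-1)(\gamma_0+\gamma_0^{-1})\le2S-4\varepsilon .$$

On $[\varepsilon/5,\infty[$ we have $\theta'\le201/\varepsilon^2$. Rounding $\gamma_0$ up to a point of $\Lambda_n$ therefore shows that

$$\theta(\gamma)\le2S-3\varepsilon. \tag{3.7}$$

By (3.5), $\|h\|^2\le1-a^2-2\langle z,h\rangle$ and $\|k\|^2\le1-b^2-2\langle u,k\rangle$. Thus

$$\langle h,k\rangle\le\frac\gamma2\|h\|^2+\frac1{2\gamma}\|k\|^2\le\frac{\theta(\gamma)}2-\gamma\langle z,h\rangle-\gamma^{-1}\langle u,k\rangle .$$

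Insert this in (1.3), with $\mu=1/n$, $\nu=n$ and $G(z^*,u^*)=0$. In view of (3.6) and (3.7), the result is

$$\langle g,(h,k)\rangle\le-\varepsilon .$$

Finally, monotonicity gives $\langle d_\lambda-h,-\lambda d_\lambda-k\rangle\ge0$, whence $\|d_\lambda-h\|\le\|h+k/\lambda\|$. So $\|d_\lambda\|\le\sqrt2\,(2+1/\lambda)$, and each component of $g$ has norm at most $8n$. Therefore $\|g\|^2\le128n^2$, and

$$\Big\|(h,k)+\frac{\varepsilon}{128n^2}\,g\Big\|^2\le\|(h,k)\|^2-\frac{\varepsilon^2}{128n^2}.$$

This is the required decrease. □

**Theorem 3.3** (Necessity of the area condition). *Let $D$ be a tolerance region that violates (2.1).*

(i) *Let $U=\ell^2$. For every procedure with finitely many solves, there is a system (3.1) satisfying (3.5) on which no answer has $(\|z\|,\|u\|)\in D$.*

(ii) *It is NP-hard to distinguish the discrete obstacle problems that satisfy (3.5) from those in which no admissible pair has $(\|z\|,\|u\|)\in D$.*

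The reduction behind (ii) is contained in the following lemma. Its first step is the known hardness of maximizing a Euclidean norm over a polytope (cf. Bellare and Rogaway [6] and Brieden [7]), which we derive in the form needed. Vectors of $\mathbb R^N$ are written $z=(z_1,z')$.

**Lemma 3.1.** *Let $a,b\ge0$ and $s,t>0$ be rational. Let $\varphi$ be convex and piecewise affine, with rational data and domain $[0,\ell]\ni a$, and assume $G_\varphi(a,-b)\le st$. For each $\delta>0$, it is NP-hard to distinguish between the following two cases for a discrete obstacle problem.*

(Y) *Some admissible pair is within $\delta$ of a pair $(z,u)$ with $z_1=a$, $u_1=-b$, $\|z'\|=s$, $\|u'\|=t$.*

(N) *For every admissible pair with $\|u\|\le1/\delta$, the point $(z_1,u_1)$ is within $\delta$ of $\operatorname{graph}\partial\varphi$.*

Proof. The assumption on the gap means that

$$\varphi(\xi)+b\xi\ge\varphi(a)+ab-st\quad\text{for all }\xi. \tag{3.8}$$

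Put $R=1+1/\delta+b+t$. Fix a rational $\varepsilon\in]0,1[$ so small that $\varepsilon'=\varepsilon(1+(s+1)R)$ satisfies $2\sqrt{\varepsilon'}<\min(1,\delta/2)$.

*Step 1: a cone.* Take a label cover instance for this $\varepsilon$. By passing to disjoint copies, we may assume that the number of vertices is a square $q^2$. Let $C$ be the cone of families $x=(x_i)$, with $x_i\in\mathbb R_+^\Sigma$, that have two properties:

- all the $x_i$ have the same total mass, denoted by $m(x)/q$;
- for each edge $(i,j)$, the measure $x_j$ is the image of $x_i$ under $\pi_{ij}$.

Then $m$ is linear, and $\|x\|\le m(x)$ on $C$. A labelling that satisfies all edges gives $v\in C$ with $\|v\|=m(v)=1$.

In the other case of label cover,

$$\|x\|\le\varepsilon\,m(x)\quad\text{on } C. \tag{3.9}$$

Indeed, let $m(x)=1$, and draw the labels independently from the distributions $qx_i$. The edge $(i,j)$ is satisfied with probability $\|qx_j\|^2$, and $\|qx_j\|^2\ge\|qx_i\|^2$. By biregularity, the mean of these squared norms over either side of the graph is at most $\varepsilon^2$. Their mean over all vertices is $\|x\|^2$.

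*Step 2: a polytope.* Let $\xi_1,\dots,\xi_k$ be the breakpoints of $\varphi$, including $0$ and $\ell$, and put $\xi_0=a$. Let $P$ be the set of vectors $y=(y_1,x,\varepsilon\mu_1,\dots,\varepsilon\mu_k)$ such that, with $\mu_0:=m(x)/s$,

$$x\in C,\qquad\mu_j\ge0,\qquad\sum_{j=0}^k\mu_j=1,\qquad y_1=\sum_{j=0}^k\mu_j\xi_j .$$

This is a nonempty polytope of the form $\{y\ge0:Ey=h\}$, and $\|y\|\le\ell+s+1$ on it. Let $c$ be a rational vector with $\langle c,y\rangle=\sum_{j=0}^k\mu_j\varphi(\xi_j)$ on $P$, and put

$$\Psi_0(u)=\max_{y\in P}\langle u-c,y\rangle .$$

In the satisfiable case, let $z^*=(a,sv,0)\in P$ and $u^*=(-b,tv,0)$. For $y\in P$ we have $\langle v,x\rangle\le s\mu_0$. Hence, by (3.8),

$$\langle c-u^*,y\rangle\ge\mu_0(\varphi(a)+ab-st)+\sum_{j=1}^k\mu_j(\varphi(\xi_j)+b\xi_j)\ge\varphi(a)+ab-st .$$

Equality holds at $y=z^*$. Thus $z^*\in\partial\Psi_0(u^*)$.

In the other case, (3.9) gives $\|y'\|\le\varepsilon(s+1)$ on $P$. Moreover, $\max_P\{u_1y_1-\langle c,y\rangle\}=\varphi^*(u_1)$, because the supremum defining $\varphi^*(u_1)$ is attained at a breakpoint. Hence

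$$|\Psi_0(u)-\varphi^*(u_1)|\le\varepsilon(s+1)\|u\|. \tag{3.10}$$

*Step 3: an obstacle problem.* Put $A=ME^{\mathsf T}E+M^{-1}I$ and $f=ME^{\mathsf T}h-c$, with a positive integer $M$. Up to an additive constant, the function $\Psi$ of 3.1 is

$$\Psi(u)=\max_{y\ge0}\Big\{\langle u-c,y\rangle-\frac M2\|Ey-h\|^2-\frac1{2M}\|y\|^2\Big\}.$$

Restricting $y$ to $P$ gives a lower estimate for $\Psi$. For an upper estimate, Hoffman's bound yields $\langle u-c,y\rangle\le\Psi_0(u)+H\|u-c\|\,\|Ey-h\|$ for all $y\ge0$. Therefore

$$-\frac{(\ell+s+1)^2}{2M}\le\Psi(u)-\Psi_0(u)\le\frac{H^2\|u-c\|^2}{2M}.$$

We can thus compute in polynomial time an $M$ for which $|\Psi-\Psi_0|\le\varepsilon$ on the ball of radius $R$.

In the satisfiable case, Lemma 1.2 applied to $\Psi_0$ and $\Psi$ at $u^*$ gives (Y). In the other case, (3.10) shows that $\Psi$ is within $\varepsilon'$ of $u\mapsto\varphi^*(u_1)$ on that ball. Lemma 1.2 applied to these two functions gives (N). □

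Proof of Theorem 3.3. The function $S_D$ is continuous and (2.1) fails. Hence there are rationals $a,b\ge0$ and $s,t>0$ with

$$a^2+s^2<1,\qquad b^2+t^2<1,\qquad S_D(a,b)<st .$$

Take $\varphi$ from Lemma 2.2, with $g=st$. Note that $(\|z\|,\|u\|)\in D$ implies $(|z_1|,|u_1|)\in D$.

(ii) Apply Lemma 3.1 with a small $\delta$. Then (Y) implies (3.5). By Lemma 2.2(ii) and the boundedness of $D$, case (N) excludes every admissible pair with norms in $D$.

(i) Let $V=U$, $B=I$, $f=z_d=0$ and $A=\tau I$, with a small $\tau>0$. Run the procedure on $F_0(y)=\varphi(y_1)$. Every admissible pair has $z_1\in[0,\ell]$ and $u_1-\tau z_1\in\partial\varphi(z_1)$. So, for small $\tau$, no answer has its norms in $D$.

Let $e$ be the first basis vector. Choose a unit vector $v$ orthogonal to $e$ and to all the vectors $w$ used, and put

$$F_v(y)=\max\big\{F_0(y),\ \varphi(a)-b(y_1-a)+t(\langle y,v\rangle-s)\big\}.$$

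Then $F_v\ge F_0$, with equality on $v^\perp$ by (3.8). The solve with data $(\lambda,w)$ minimizes $F+\frac{\tau+\lambda}2\|\cdot\|^2-\langle w,\cdot\rangle$. For $F=F_0$ the minimizer lies in the span of $e$ and $w$, hence in $v^\perp$. It is therefore also the minimizer for $F=F_v$, and the procedure receives the same answers on $F_v$.

On the other hand, $-be+tv\in\partial F_v(z^*)$ at $z^*=ae+sv$. The pair $(z^*,\,-be+tv+\tau z^*)$ is thus admissible for $F_v$, and it satisfies (3.5) when $\tau$ is small. □

**Corollary 3.1.** (i) *Let $\psi$ be a monotone norm and $J=\psi(\|z\|,\|u\|)$. For each $\rho>\varrho_\psi$, a number of solves depending only on $\psi$ and $\rho$ yields an admissible pair of cost at most $\rho\inf\mathrm{(P)}$. For $1\le\rho<\varrho_\psi$, it is NP-hard to approximate the value of discrete obstacle problems within the factor $\rho$.*

(ii) *Let $\kappa\ge1$ be rational, and let $J=\frac\kappa2(z_1^2+u_1^2)+\frac12(\|z'\|^2+\|u'\|^2)$. It is NP-hard to approximate the value of discrete obstacle problems within any fixed factor smaller than $\varrho(\kappa)$.*

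Proof. (i) One solve gives the pair $(z_0,-z_0)$ of Example 1.1. If $z_0=0$, this pair is optimal. Otherwise, scale so that $1\le\|z_0\|\le2$. By (1.1), the admissible pairs that cost no more than $(z_0,-z_0)$ have their norms in a compact set $Q\subset\mathbb R_+^2\setminus\{0\}$ that depends only on $\psi$.

Given $\varepsilon>0$, choose finitely many positive rational pairs $(r,r')$ so that each $q\in Q$ lies coordinatewise below one of them with $\psi(r,r')\le(1+\varepsilon)\psi(q)$. Fix $\rho'$ between $\varrho_\psi$ and $\rho$. For each $(r,r')$, apply Theorem 3.2 in the variables $(z/r,u/r')$, with the region $D(\rho';r,r')$. The best answer costs at most $(1+\varepsilon)^2\rho'\inf\mathrm{(P)}$, which suffices for small $\varepsilon$.

If $\rho<\varrho_\psi$, some $D(\rho;r,r')$ violates (2.1), and by continuity we may take $r,r'$ rational. By Theorem 3.3(ii) and scaling, it is NP-hard to distinguish a value at most $\psi(r,r')$ from a value greater than $\rho\,\psi(r,r')$.

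(ii) With the notation of Example 2.3, take a rational $a=b$ close to $\sin\vartheta$. Take a rational $s=t$ with $s^2$ slightly larger than $S_{\Delta_1}(a,a)$. Apply Lemma 2.2 to $\Delta_1$ with $g=s^2$, and then Lemma 3.1 with a small $\delta$.

In case (N), every admissible pair costs more than $\kappa/2$. In case (Y), some admissible pair costs at most $\kappa a^2+s^2+O(\delta)$. By the equality case of (2.3), this can be made arbitrarily close to $\arctan\frac\kappa{\kappa+2}$. The ratio of the two bounds tends to $\varrho(\kappa)$. □

For the usual costs, with any weight $\alpha>0$, the thresholds are as follows.

| Cost | Threshold |
|---|---|
| $\Vert z\Vert^2+\alpha\Vert u\Vert^2$ | $1/\arctan(3/4)$ |
| $\Vert z\Vert+\alpha\Vert u\Vert$ | $\sqrt{3/2}$ |
| $\max(\Vert z\Vert,\alpha\Vert u\Vert)$ | $\sqrt2$ |

**Remark 3.1.** These thresholds refer to the whole class (3.1). The hard instances use general positive definite matrices, with no uniform bound on the coercivity constant. We do not claim that the factors are optimal for one fixed differential operator. Control constraints and non-collocated observations are not covered.

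### 3.3. Applications to semilinear equations and obstacle problems

Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $\omega\subset\Omega$ be measurable. Let $A_0$ be a symmetric, uniformly elliptic operator in divergence form, with bounded coefficients and a nonnegative zero order term. Let $\beta=\partial j$ be a maximal monotone graph in $\mathbb R\times\mathbb R$ with $0\in\operatorname{Dom}\beta$. Given $f\in L^2(\Omega)$, $y_d\in L^2(\omega)$ and $\alpha>0$, consider

$$\text{(D)}\qquad\text{minimize } \mathcal J(y,u)=\frac12\int_\omega|y-y_d|^2+\frac\alpha2\int_\omega|u|^2$$

over $y\in H_0^1(\Omega)$ and $u\in L^2(\omega)$, subject to the variational inequality

$$A_0y+\beta(y)\ni f+1_\omega u .$$

This is (P) with $V=H_0^1(\Omega)$, $F(y)=\int_\Omega j(y)$, and $B$ the extension by zero. In the variables $(z,\sqrt\alpha\,u)$ we have $\kappa=1$.

Let $y$ and $\tilde y$ be the states of the two admissible pairs in (3.2), and put $k=\alpha^{-1/2}$. Then $u=k(y-\tilde y)$ on $\omega$, and the secant system becomes

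$$\begin{aligned}A_0y+\beta(y)&\ni f+k\,1_\omega(y_d-\tilde y),\\ A_0\tilde y+\beta(\tilde y)&\ni f+k\,1_\omega(y-\tilde y).\end{aligned} \tag{3.11}$$

A second copy of the state system takes the place of the adjoint equation, and no derivative of $\beta$ appears. By Theorem 3.1, system (3.11) always has a solution. For $\lambda>0$, define $(y_\lambda,u_\lambda)$ by

$$A_0y_\lambda+\beta(y_\lambda)\ni f+1_\omega u_\lambda,\qquad u_\lambda=u+\lambda(y-y_\lambda)\ \text{ on }\omega .$$

In the original variables the gap equals $\mathcal E_u(y)-\mathcal E_u(\tilde y)$. Hence the number

$$L=\mathcal J(y,u)+\sqrt\alpha\,\big(\mathcal E_u(y)-\mathcal E_u(\tilde y)\big)$$

satisfies

$$L\le\inf\mathrm{(D)}\le\inf_{\lambda>0}\mathcal J(y_\lambda,u_\lambda)\le\frac{L}{\arctan(3/4)} . \tag{3.12}$$

When $\operatorname{graph}\beta=(\{0\}\times]-\infty,0])\cup(]0,+\infty[\times\{0\})$, the state system is the obstacle problem. Estimate (3.12) then holds in every dimension, for every target and every $\alpha>0$. It requires neither strict complementarity nor a sign condition on a multiplier.

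## REFERENCES

[1] A. Ahmad Ali, K. Deckelnick and M. Hinze. Global minima for optimal control of the obstacle problem. arXiv:1810.08556.

[2] L. Ambrosio, N. Gigli and G. Savaré. Gradient Flows in Metric Spaces and in the Space of Probability Measures. Birkhäuser, 2005.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, **45** (1998), 501-555.

[4] H. H. Bauschke, S. Singh and X. Wang. On Carlier's inequality. *J. Convex Anal.*, **30** (2023), 499-514.

[5] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, **2** (2009), 183-202.

[6] M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Math. Programming*, **69** (1995), 429-441.

[7] A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete Comput. Geom.*, **28** (2002), 201-209.

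[8] A. Brøndsted and R. T. Rockafellar. On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.*, **16** (1965), 605-611.

[9] G. Carlier. Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM J. Optim.*, **33** (2023), 1463-1472.

[10] C. Christof and G. Wachsmuth. On second-order optimality conditions for optimal control problems governed by the obstacle problem. arXiv:1906.09065.

[11] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, **45** (1998), 634-652.

[12] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, **20** (1980), 223-228.

[13] P. Marcotte and D. L. Zhu. Exact and inexact penalty methods for the generalized bilevel programming problem. *Math. Programming*, **74** (1996), 141-157.

[14] F. Mignot. Contrôle dans les inéquations variationnelles elliptiques. *J. Funct. Anal.*, **22** (1976), 130-185.

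[15] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, **29** (1962), 341-346.

[16] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.*, **6** (1954), 393-404.

[17] J. L. Ndoutoume. Sufficient conditions of optimality for control problems governed by variational inequalities. *Serdica Math. J.*, **21** (1995), 185-200.

[18] A. S. Nemirovski and D. B. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

[19] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, **27** (1998), 763-803.

[20] A. Schrijver. Theory of Linear and Integer Programming. Wiley, 1986.
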